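# Worst-Case Observation Length in Inverse Optimal Control of Generic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery matrix of Jin, Kulić, Mou and Hirche tests whether a segment of an optimal trajectory determines the weights of $r$ cost features. With $n$ states and $m$ inputs, the test cannot succeed in fewer than $(r+n-1)/m$ steps. This article asks for a length at which it must succeed, whatever the weights, the horizon and the starting time.

Let $n,r\ge2$, and fix any analytic features with no nontrivial constant combination. We prove that, after almost every polynomial perturbation (of high enough degree) of given analytic dynamics, $3n+2r-3$ steps suffice if $m=1$, and $2n+2r-2$ steps suffice if $m\ge2$. This holds simultaneously for all stationary segments with distinct points, invertible state Jacobians and a nondegenerate running cost. Both numbers are sharp: with one step fewer, suitable features admit ambiguous locally optimal segments for an open set of dynamics. If the features are generic and the dynamics are fixed, the sharp number of distinct points that determines the weights is $\lceil(3n+2r-3)/m\rceil$.

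## 1 Introduction

Inverse optimal control (IOC) infers a cost function from behavior that is optimal for it. Usually the cost is a combination of chosen features, and only the weights are unknown. Jin et al. (2021) showed that a short piece of a trajectory can be enough. Their recovery matrix $H(t,l)$ is built from $l$ steps starting at time $t$. It determines the weights up to scale once its rank reaches $r+n-1$, and their incremental algorithm collects data until this happens.

Counting rows gives their bound on the required length,

$$l_{\min}(t)\ge\lceil (r+n-1)/m\rceil. \tag{1}$$

They give no bound in the other direction. In their experiments, the rank sometimes pauses before rising again, and $l_{\min}(t)$ varies with $t$. An observer does not choose the demonstration, so it is natural to ask how bad a demonstration can be. Is there one window length that works for all trajectories, and what is the smallest such length?

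### 1.1 Related Work

Existing guarantees for nonlinear IOC are mostly conditions to be checked on the data. This is true of Jin et al. (2021), of the online method of Molloy et al. (2020), and of the observability test of Islam et al. (2024). For linear-quadratic problems, Zhang et al. (2019) study identifiability from complete trajectories, and Jin, Li and Fridovich-Keil (2026) describe when a receding-horizon observation is redundant. We know of no sharp observation length that is uniform over the trajectories of a nonlinear system.

A second line of work obtains uniform statements from genericity. It includes delay embedding and generic observability (Takens, 1981; Aeyels, 1981) and the theorem that $2r+1$ generic experiments identify $r$ parameters (Sontag, 2002). We borrow its method of counting the dimension of ambiguous configurations. The use of almost every polynomial perturbation follows Sauer et al. (1991). These theorems do not apply directly here, because neither the measurement nor the experiment can be varied.

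The closest results in spirit say that singular trajectories of generic continuous-time systems have corank one (Bonnard and Kupka, 1997; Chitour et al., 2006, 2008). The recovery condition is also a corank-one condition, for the map from the inputs to the final state and the feature sums. Here, however, the features are prescribed, time is discrete, and the question is the exact number of steps.

### 1.2 Contributions

Under the assumptions of Section 2, we prove the following.

1. For arbitrary fixed features and generic dynamics, every admissible segment meets the rank condition after $3n+2r-3$ steps if $m=1$, and after $2n+2r-2$ steps if $m\ge2$ (Theorem 1).
2. For arbitrary fixed dynamics and generic features, any stationary segment with $\lceil(3n+2r-3)/m\rceil$ distinct points determines the weights (Theorem 2).
3. None of these numbers can be lowered (Theorem 3). The first is sharp for every feature set that involves the input and has no nontrivial combination that is an affine function of the state alone. The second is sharp for the features $|u|^2,|u|^4,\dots,|u|^{2r}$.

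Thus, in contrast with (1), the worst case over prescribed features does not improve when inputs are added beyond the second.

Section 2 formulates the problem. Section 3 proves the upper bounds, and Section 4 proves their sharpness. Section 5 gives consequences and examples, and Section 6 concludes.

### Notation

A prime denotes transposition, and $\operatorname{col}$ stacks its arguments. We write $Df$ for a Jacobian, and gradients are columns. Analytic means real analytic on the whole space. The space of polynomial maps $\mathbb R^{n+m}\to\mathbb R^q$ of degree at most $d$ is $\mathcal P_d^q$. "Almost every" refers to Lebesgue measure.

## 2 Problem Formulation

Consider the system and cost

$$x_{k+1}=f(z_k),\qquad \sum\nolimits_k\phi_\omega(z_k),\qquad z_k=(x_k,u_k)\in\mathbb R^n\times\mathbb R^m,$$

where $\phi=\operatorname{col}\{\phi_1,\dots,\phi_r\}$ and $\phi_\omega=\omega'\phi$. Throughout, $f$ and $\phi$ are analytic and $n,r\ge2$.

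A *segment of length $l$* is a piece $z_0,\dots,z_l$ of a trajectory, with its starting time relabeled as $0$. Write $Df(z_k)=[A_k\ \ B_k]$. Given $(\omega,\lambda_{l+1})\in\mathbb R^{r+n}$, define costates backward by

$$\lambda_k=\nabla_x\phi_\omega(z_k)+A_k'\lambda_{k+1}. \tag{2}$$

The *recovery matrix* $H\in\mathbb R^{ml\times(r+n)}$ sends $(\omega,\lambda_{l+1})$ to the residuals $\nabla_u\phi_\omega(z_k)+B_k'\lambda_{k+1}$, $0\le k<l$.

Recursion (2) and the vanishing of the residuals combine into

$$Df(z_k)'\lambda_{k+1}=\operatorname{col}\{\lambda_k,0\}-\nabla\phi_\omega(z_k),\qquad 0\le k<l. \tag{3}$$

Let $\mathcal K$ be the space of solutions $(\omega,\lambda_0,\dots,\lambda_l)$ of (3). If $A_0,\dots,A_l$ are invertible, then $\ker H\cong\mathcal K$, and a solution is determined by $\omega$ and any one $\lambda_k$.

The segment is *stationary* for $\omega\neq0$ if (3) has a solution with these weights. This is the first-order optimality condition that Jin et al. (2021) use for free-end, fixed-end and infinite-horizon problems. A stationary segment determines $\omega$ up to scale when

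$$\operatorname{rank}H=r+n-1. \tag{4}$$

**Assumption 1.** The function $\phi_\omega$ is nonconstant for every $\omega\ne0$.

Without this assumption no trajectory determines the weights.

**Definition 1.** A segment that is stationary for $\omega$ is *admissible* if:

- (a) $A_0,\dots,A_l$ are invertible;
- (b) $z_0,\dots,z_{l-1}$ are distinct;
- (c) at each $z_k$ with $k<l$, either $\nabla_u\phi_\omega\ne0$, or else $\nabla_x\phi_\omega\ne0$ and $\nabla^2_{uu}\phi_\omega$ is nonsingular.

Condition (a) is the hypothesis under which Jin et al. show that the rank is nondecreasing. When $\nabla^2_{uu}\phi_\omega$ is positive definite, (c) excludes only the critical points of the running cost. Section 5.2 shows that neither (b) nor (c) can be dropped.

The problem is to find the least length at which every admissible segment satisfies (4).

## 3 A Uniform Observation Length

### 3.1 Two Tools

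**Lemma 1 (Interpolation).** *At $N$ distinct points, a polynomial of degree at most $(s+1)N-1$ can be given arbitrary Taylor expansions of order $s$.*

*Proof.* See Appendix A. ∎

We count dimensions of sets defined by first-order formulas in polynomials and in analytic functions restricted to compact boxes. These *definable* sets form an o-minimal structure (van den Dries, 1986). We use the following facts (van den Dries, 1998, Chapters 3 and 4).

- If a definable map $X\to Y$ has fibers of dimension at most $a$, then $\dim X\le\dim Y+a$.
- If it is onto and its fibers have dimension at least $a$, then $\dim Y\le\dim X-a$.
- A definable subset of $\mathbb R^N$ has empty interior exactly when its dimension is less than $N$. It then has measure zero.

### 3.2 Fixed Features and Generic Dynamics

Set

$$L=\begin{cases}3n+2r-3,& m=1,\\ 2n+2r-2,& m\ge2.\end{cases}$$

**Theorem 1.** *Let $\phi$ satisfy Assumption 1, let $f_0$ be analytic, and let $d\ge2L-1$. For almost every $P\in\mathcal P_d^n$, every admissible segment of $f=f_0+P$ of length $l\ge L$ satisfies (4).*

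The exceptional set of $P$ does not depend on the weights or on the segment.

*Proof.* By (a), restricting solutions of (3) to the first $L$ steps is injective, so we may take $l=L$. By a countable union, we may also confine $z_0,\dots,z_{l-1}$ to a fixed compact box.

**Step 1: describing a failure.** Suppose an admissible segment has $\dim\mathcal K\ge2$. Take two independent solutions, one of which has the weights in Definition 1. Use them as the columns of matrices $W\in\mathbb R^{r\times2}$ and $\Lambda_k\in\mathbb R^{n\times2}$. Then, for $0\le k<l$,

$$f(z_k)=x_{k+1},\qquad Df(z_k)'\Lambda_{k+1}=\operatorname{col}\{\Lambda_k,0\}-D\phi(z_k)'W. \tag{5}$$

Put $K_k=\ker\Lambda_k\subseteq\mathbb R^2$. A solution is determined by its weights and one costate, so

$$K_k\cap\ker W=\{0\},\qquad 0\le k\le l. \tag{6}$$

Let $\mathcal I$ be the set of all tuples

$$\big(W,\ K_0,\dots,K_l,\ z_0,\dots,z_{l-1},\ x_l,\ \Lambda_0,\dots,\Lambda_l,\ P\big)$$

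such that the $z_k$ are distinct points of the box, $K_k=\ker\Lambda_k$, (5) and (6) hold, and (c) holds for some $\omega\in\operatorname{im}W$. This set is definable. It suffices to show that its projection to $\mathcal P_d^n$ has dimension less than $\dim\mathcal P_d^n$.

Split $\mathcal I$ into finitely many pieces by fixing the numbers

$$\kappa_k=\dim K_k,\qquad s_k=\dim(K_k+K_{k+1}),$$

and consider one piece. Applying (5) to $v\in K_{k+1}$ gives two conditions that do not involve $f$:

$$\nabla_u\phi_{Wv}(z_k)=0,\qquad \Lambda_kv=\nabla_x\phi_{Wv}(z_k). \tag{7}$$

**Step 2: the freedom in one step.** Fix $W$ and $K_k$. We find an upper bound $d_k$ for the dimension of the possible pairs $(z_k,K_{k+1})$.

- If $\kappa_{k+1}=0$, take $d_k=n+m$.
- Suppose $\kappa_{k+1}=1$. By (c), the analytic map $(z,v)\mapsto\nabla_u\phi_{Wv}(z)$ is not identically zero. So (7) confines the pair to a proper analytic subset of $\mathbb R^{n+m}\times\mathbb P^1$. Take $d_k=n+m$.
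- Suppose in addition that $K_{k+1}=K_k=\mathbb Rv$. Then (7) makes $z_k$ a critical point of $\phi_{Wv}$. This function is nonconstant by (6) and Assumption 1. Here take $d_k=n+m-1$.
- Suppose $\kappa_{k+1}=2$. Then $\nabla_u\phi_{Wv}(z_k)=0$ for all $v$. By (c), for some $v$ the Hessian in $u$ is nonsingular at $z_k$. The possible points therefore lie locally in an $n$-dimensional manifold, and we take $d_k=n$. Also, (c) and (7) give $\Lambda_k\ne0$, so $\kappa_k\le1$.

**Step 3: the total count.** Choose the entries of a tuple in the following order.

- The matrix $W$ has $2r$ parameters, and $K_0$ has $\kappa_0(2-\kappa_0)$.
- The successive pairs $(z_k,K_{k+1})$ have at most $\sum_k d_k$, and $x_l$ has $n$.
- For $k<l$, the map $\Lambda_k$ is zero on $K_k$ and is prescribed on $K_{k+1}$ by (7). It has at most $n(2-s_k)$ parameters. The map $\Lambda_l$ has at most $n(2-\kappa_l)$.
- By Lemma 1, (5) then confines $P$ to an affine subspace of codimension $nl+(n+m)\sum_{k=1}^l(2-\kappa_k)$.

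The group $GL_2(\mathbb R)$ acts on the piece by changing the basis of $\mathbb R^2$. The action fixes $P$ and is free by (6). Every nonempty fiber over $P$ thus has dimension at least $4$.

Collecting terms, the projection of the piece has dimension at most $\dim\mathcal P_d^n+\beta_l$, where

$$\beta_0=2r-4+n+(n+\kappa_0)(2-\kappa_0),$$

$$\beta_{k+1}-\beta_k=d_k-n-m(2-\kappa_{k+1})-n(s_k-\kappa_k).$$

For $\kappa_0=0,1,2$, the initial values are $3n+2r-4$, $2n+2r-3$ and $n+2r-4$, respectively. Step 2 gives these increments.

| Transition | $\beta_{k+1}-\beta_k$ |
|---|---|
| $\kappa_{k+1}=0$ | $-m$ |
| $\kappa_{k+1}=1$ and $K_{k+1}\not\subseteq K_k$ | $-n$ |
| $\kappa_{k+1}=1$ and $K_{k+1}=K_k$ | $-1$ |
| $\kappa_{k+1}=1$ and $\kappa_k=2$ | $0$ |
| $\kappa_{k+1}=2$ (so $\kappa_k\le1$) | $-n(2-\kappa_k)$ |

**Step 4: the count is negative.** If every $\kappa_k$ is zero, then

$$\beta_l=3n+2r-4-mL<0.$$

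Otherwise let $j$ be the first index with $\kappa_j>0$. We claim that

$$\beta_k\le 2n+2r-3-k-\mathbf 1[\kappa_k=2],\qquad j\le k\le l. \tag{8}$$

For $k=j=0$, this follows from the initial values. For $k=j>0$, it follows from

$$\beta_j=3n+2r-4-m(j-1)-n\kappa_j.$$

Each later transition preserves (8). A transition into $\kappa=2$ lowers $\beta$ by at least $n\ge2$. A transition out of $\kappa=2$ does not raise it. Every other transition lowers it by at least $1$.

Hence $\beta_l\le2n+2r-3-L<0$, which completes the proof. ∎

**Remark.** The two cases in Step 4 are two different causes of ambiguity. While two competing costates are independent, each step imposes $m$ new conditions. When one is a fixed multiple of the other, a step may impose only one condition, however many inputs there are. The second cause determines $L$ when $m\ge2$.

**Remark.** The proof uses the perturbations only to interpolate values and first derivatives. It therefore also applies to control-affine perturbations $P_0(x)+P_1(x)u$, with $P_0$ and $P_1$ of degree at most $d$, for segments with distinct states.

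### 3.3 Fixed Dynamics and Generic Features

Set $L^\circ=\lceil(3n+2r-3)/m\rceil$.

**Theorem 2.** *Let $f$ and $\phi^0$ be analytic, and let $d\ge2L^\circ-1$. For almost every $Q\in\mathcal P_d^r$, the features $\phi=\phi^0+Q$ have the following property. On every segment with at least $L^\circ$ distinct points among $z_0,\dots,z_{l-1}$, the weights of all solutions of (3) lie on one line through the origin.*

*In particular, such a segment satisfies (4) if it is stationary, $A_l$ is invertible, and the last $n$ columns of $H$ are independent.*

*Proof.* Shorten the segment until exactly $N=L^\circ$ distinct points occur among $z_0,\dots,z_{l-1}$. By a countable union, we may fix $l$, the pattern of coincidences among these points, and a compact box containing them.

Such segments depend on at most $n+mN$ parameters, namely $x_0$ and the inputs at the distinct points. A failure is witnessed by a matrix $W\in\mathbb R^{r\times2}$ of rank two and a matrix $\Lambda_l\in\mathbb R^{n\times2}$. These add $2r+2n$ parameters. The remaining $\Lambda_k$ follow from (2), and they depend affinely on the $x$-derivatives of $Q$ only.

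Select one occurrence of each distinct point. The residuals at these times give $2mN$ affine equations on $Q$. They are independent, because $W$ has rank two and Lemma 1 lets us vary the $u$-derivatives freely while holding the $x$-derivatives fixed.

After subtracting $4$ for the action of $GL_2(\mathbb R)$, the exceptional $Q$ form a set of dimension at most

$$\dim\mathcal P_d^r+3n+2r-4-mN<\dim\mathcal P_d^r.$$

For the last assertion, stationarity and invertibility of $A_l$ give $\ker H\neq\{0\}$. Independence of the last $n$ columns makes the projection of $\ker H$ to the weights injective. ∎

## 4 Sharpness of the Observation Length

A dimension count does not show that failures occur at shorter lengths. This section constructs failures that persist under perturbation.

**Definition 2.** A segment of length $l$ with invertible $A_0,\dots,A_l$ is *ambiguous* if it is stationary for two independent weight vectors, and:

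- for both, its first $l$ transitions strictly locally minimize the cost between the end states $x_0$ and $x_l$;
- for one of them, $z_0,\dots,z_l$ is a strict local minimizer of a fixed-end problem.

An ambiguous segment has $\operatorname{rank}H\le r+n-2$.

**Theorem 3.** *Let $f_0$ be analytic and $d\ge3L-1$. In each of the following two cases, there is a nonempty open set of $P\in\mathcal P_d^n$ for which $f_0+P$ has an admissible ambiguous segment of length $L-1$.*

*(i) $m=1$, some feature depends on $u$, and no $\phi_\omega$ with $\omega\ne0$ is an affine function of $x$ alone.*

*(ii) $m\ge2$, and $\phi_i=|u|^{2i}$ for $1\le i\le r$.*

*Theorem 2 is sharp in the same sense:*

*(iii) If $L^\circ\ge2$, there is a controllable linear system with the following property. For every analytic $\phi^0$ and every $d\ge3L^\circ-1$, all $Q$ in some nonempty open subset of $\mathcal P_d^r$ admit an ambiguous segment of length $L^\circ-1$ with distinct points.*

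### 4.1 Persistence of Ambiguity

Fix a segment with invertible $A_k$. Parametrize its first $l$ transitions by $\zeta=(x_0,u_0,\dots,u_{l-1})$, and put $Z_k=\partial z_k/\partial\zeta$. For $w=(\omega,\lambda_l)$, define

$$J_w(\zeta)=\sum_{k<l}\phi_\omega(z_k)+\lambda_l'x_l.$$

The gradient of $J_w$ in the inputs is the vector of residuals. Write it as $G(\zeta)w$. The matrices $G$ and $H$ differ by an invertible change of columns.

With the costates from (2) frozen at the given segment,

$$J_w=\lambda_0'x_0+\sum_{k<l}\big[\phi_\omega(z_k)+\lambda_{k+1}'f(z_k)-\lambda_k'x_k\big]. \tag{9}$$

Each bracket has zero gradient in $x_k$ at the segment, and $u_k$ is linear in $\zeta$. Therefore

$$\nabla^2J_w=\sum_{k<l}Z_k'S_kZ_k,\qquad S_k=\nabla^2(\phi_\omega+\lambda_{k+1}'f)(z_k). \tag{10}$$

Each construction first chooses the points and first derivatives, which determine $G$ and the $Z_k$. It then chooses the symmetric matrices $S_k$ through second derivatives.

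For a nonempty $I\subseteq\{0,\dots,l-1\}$, let $V_I=\sum_{k\in I}\operatorname{im}Z_k'$. This space contains the coordinate directions of $u_k$ for $k\in I$. Since $\partial x_k/\partial x_0$ is invertible, $V_I$ projects onto the coordinates $(x_0,(u_k)_{k\in I})$. Let $c_I$ be the dimension of the kernel of this projection. Then

$$\dim V_I=n+m|I|+c_I. \tag{11}$$

Identify an input variation $\eta\in\mathbb R^{ml}$ with $\operatorname{col}\{0,\eta\}$, and call $\{k:Z_k\eta\ne0\}$ its *support*. The blocks $\eta_k$ vanish outside the support. A symmetric matrix can send a given nonzero vector to any vector. So, if $\eta$ has support $I$, then

$$(S_k)_k\longmapsto\sum\nolimits_kZ_k'S_kZ_k\eta\quad\text{has image }V_I. \tag{12}$$

**Lemma 2 (Transversality).** *Let $ml\le3n+2r-4$. Suppose $Gw^1=Gw^2=0$, and every set of at most $r+n-2$ rows of $G$ is independent. Let $S_k^1,S_k^2$ be the matrices in (10) for $w^1,w^2$. For almost every choice of these matrices, the map*

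$$(\zeta,w^1,w^2)\longmapsto\big(G(\zeta)w^1,\ G(\zeta)w^2\big)$$

*is a submersion at the given point.*

*Proof.* See Appendix B. ∎

**Lemma 3 (Optimality).** *Suppose (3) holds for $0\le k\le l$, the matrices $S_0,\dots,S_{l-1}$ are positive definite, and $S_l$ is the identity. After a small change of $P$, $Q$ and $\omega$, any nearby $l$ transitions satisfying (3) with nearby costates are strictly locally optimal between their end states. They extend by one step to a strict local minimizer of a fixed-end problem, near the given one.*

*Proof.* See Appendix C. ∎

The last lemma is a local analogue of the classical fact that general linear sections of a nondegenerate variety are nondegenerate.

**Lemma 4 (General pairs).** *Let $\mathcal G$ be a finite-dimensional space of analytic functions that contains no nonzero constant. Suppose three of its elements have independent differentials at some point. Then all pairs $(g_1,g_2)$ outside a proper algebraic subset of $\mathcal G^2$ have this property: if $g\in\mathcal G$ and $dg_1\wedge dg_2\wedge dg\equiv0$, then $g\in\operatorname{span}\{g_1,g_2\}$.*

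*Proof.* See Appendix D. ∎

### 4.2 Proof of Theorem 3

#### Case (i): One input

Let $l=3n+2r-4$, and let $\mathcal G$ be the space of functions $\lambda'x-\phi_\omega$. By hypothesis, it is isomorphic to the space of pairs $(\omega,\lambda)$ and contains no nonzero constant. It contains two state coordinates and a function that depends on $u$, so Lemma 4 applies.

Choose a pair $g_i=(\lambda^i)'x-\phi_{\omega^i}$ as in that lemma. A general choice also has the following properties:

- $\omega^1,\omega^2$ are independent, and so are $\lambda^1,\lambda^2$;
- on an open dense set of points, $\nabla_xg_1,\nabla_xg_2$ are independent and $\partial_ug_1\ne0$.

We choose $(z_k,A_k,B_k)$ successively for $k=0,\dots,l$, keeping two properties. First, each $\omega^i$ solves (3) with the constant costate $\lambda^i$. Second, any set of at most $r+n-2$ residual equations is independent.

Suppose the choices before time $k$ have been made. Running (2) forward sends $(\omega,\lambda_0)$ to $g=\lambda_k'x-\phi_\omega$, and this is an isomorphism onto $\mathcal G$. If we take $B_k=A_kb$ with $b\in\mathbb R^n$, the next residual is

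$$b'\nabla_xg(z_k)-\partial_ug(z_k)=dg(z_k)\,(b,-1). \tag{13}$$

Each set of at most $r+n-3$ earlier residuals has a common kernel of dimension at least three. In each such kernel, select one function $g\notin\operatorname{span}\{g_1,g_2\}$. By Lemma 4 and analyticity, we can choose a new point $z_k$ in the open dense set above at which $dg_1,dg_2,dg$ are independent for every selected $g$.

The vectors $(b,-1)$ annihilated by $dg_1(z_k)$ and $dg_2(z_k)$ form an affine space. It is nonempty because $\nabla_xg_1,\nabla_xg_2$ are independent, and it spans the common kernel of these two differentials. So it contains a vector on which no selected $dg(z_k)$ vanishes. Take this $b$, and take an invertible $A_k$ with

$$A_k'\lambda^i=\nabla_xg_i(z_k),\qquad i=1,2.$$

By (13), the new residual vanishes on $g_1$ and $g_2$. It is not in the span of any $r+n-3$ or fewer earlier residuals. Both properties are preserved.

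Next choose positive definite $S_k^1,S_k^2$ for $k<l$ as in Lemma 2, and let $S_l^1$ be the identity. Since $\lambda^1,\lambda^2$ are independent, suitable second derivatives of $f$ realize these matrices. Lemma 1, applied at the $l+1=L$ points, gives a $P$ for which $f=f_0+P$ has these first and second derivatives and satisfies $f(z_k)=x_{k+1}$ for $k<l$.

By Lemma 2 and the implicit function theorem, every nearby $P$ has nearby transitions that are stationary for two independent weight vectors. Their matrices $S_k^i$ remain positive definite, so (9) gives strict local optimality for both. Lemma 3 supplies the last step. The segment is admissible because its points remain distinct, its $A_k$ remain invertible, and the input derivative of the first cost remains nonzero.

#### Case (ii): Several inputs

Let $l=2n+2r-3$. We force $|u_k|^2$ to take only $r-1$ values on the first $l$ steps.

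Partition $\{0,\dots,l-1\}$ into $r-1$ classes, each with at least two elements, and let $j(k)$ be the class of $k$. Choose distinct numbers $h_1,\dots,h_{r-1}>0$. Choose distinct points $z_0,\dots,z_l$ with $|u_k|^2=h_{j(k)}$ for $k<l$, and prescribe $f(z_k)=x_{k+1}$ for $k<l$.

Let every $A_k$ be the identity, let every $\lambda_k$ be the last unit vector, and put

$$B_k=\operatorname{col}\{C_k,-2u_k'\},\qquad C_k\in\mathbb R^{(n-1)\times m}.$$

Then (3) holds for the cost $|u|^2$ and $0\le k\le l$. The $C_k$ are chosen below.

Consider the following equations in the unknowns $(\zeta,\lambda_l,\mu,h)$, where $\mu,h\in\mathbb R^{r-1}$ and the gradient is taken in all the inputs:

$$\nabla_u\Big(\sum_{k<l}\mu_{j(k)}|u_k|^2+\lambda_l'x_l\Big)=0,\qquad |u_k|^2-h_{j(k)}=0\quad(k<l). \tag{14}$$

Our data solve them with $\mu=(1,\dots,1)$. We show that the Jacobian of (14) is onto for almost every choice of the $S_k$.

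By (10), a left null vector $(\eta,\tau)\in\mathbb R^{ml}\times\mathbb R^l$ of this Jacobian satisfies

$$\sum_kC_k\eta_k=0,\qquad \sum_{j(k)=j}u_k'\eta_k=0,\qquad \sum_{j(k)=j}\tau_k=0\quad\text{for each }j, \tag{15}$$

$$\sum_kZ_k'S_kZ_k\eta+2\operatorname{col}\{0,\tau_0u_0,\dots,\tau_{l-1}u_{l-1}\}=0. \tag{16}$$

If $\eta=0$, then (16) gives $\tau=0$. Otherwise let $\eta$ have support $I$, and suppose $I$ meets $s$ classes. Each missed class has at least two elements, so

$$|I|\le l-2(r-1-s)=2n+2s-1. \tag{17}$$

The middle equations in (15) put $s$ independent conditions on $(\eta_k)_{k\in I}$. Choose the $C_k$ generically, so that for every $I$ the first equation adds $n-1$ independent conditions or forces $\eta=0$. Then $\eta$ lies in a linear space of dimension at most $m|I|-s-n+1$.

By (16), the vector $\operatorname{col}\{0,\tau_0u_0,\dots,\tau_{l-1}u_{l-1}\}$ lies in $V_I$. Deleting its blocks with $k\in I$ leaves an element of the kernel that defines $c_I$. Hence $(\tau_k)_{k\notin I}$ has at most $c_I$ parameters. Given these, (15) leaves at most $|I|-s$ parameters for $(\tau_k)_{k\in I}$.

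So $(\eta,\tau)$ lies in a linear space that does not depend on the $S_k$. By (17) and (11), its dimension is at most

$$m|I|+c_I+|I|-2s-n+1\le\dim V_I.$$

Up to scale, there are thus fewer than $\dim V_I$ parameters. By (12), each candidate imposes $\dim V_I$ independent affine conditions (16) on the $S_k$. The matrices that admit a left null vector therefore form a set of lower dimension.

Choose positive definite $S_0,\dots,S_{l-1}$ outside this set, and let $S_l$ be the identity. Lemma 1 gives a $P$ that realizes all the data. For every nearby $P$, system (14) has a nearby solution.

For such a solution, let $p$ be the polynomial of degree at most $r-2$ with $p(h_j)=\mu_j$. It is close to $1$. Define

$$\phi_\omega=\int_0^{|u|^2}p(y)\,dy,\qquad \phi_{\hat\omega}=\int_0^{|u|^2}\prod_{j=1}^{r-1}(y-h_j)\,dy.$$

Both are combinations of the features, and they are independent because their degrees differ. By (14), the transitions are stationary for $\omega$. Also $\nabla\phi_{\hat\omega}(z_k)=0$ for $k<l$, so they are stationary for $\omega+\varepsilon\hat\omega$ with the same costates.

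For small $\varepsilon\ne0$, Lemma 3 applies to both weight vectors and gives an ambiguous segment. It is admissible as in case (i), since $\nabla_u\phi_\omega(z_k)=2\mu_{j(k)}u_k\ne0$.

#### Case (iii): Generic features

Let $l=L^\circ-1$, so that $ml\le3n+2r-4$. Take distinct positive numbers $a_1,\dots,a_{n+r-2}$, and index the input coordinates by $s=0,\dots,m-1$. Define $f=Ax+Bu$ by

$$A=\operatorname{diag}(a_1^m,\dots,a_n^m),\qquad B_{is}=a_i^s.$$

The controllability matrix is a Vandermonde matrix, so the system is controllable.

Take a trajectory with distinct points $z_0,\dots,z_l$. At these points, prescribe zero $x$-derivatives for all features and zero gradients for $\phi_1,\phi_2$. For $k<l$ and $1\le j\le r-2$, prescribe the derivative of $\phi_{2+j}$ in the $s$th input to be $a_{n+j}^{\,s+m(l-1-k)}$.

The first two columns of $G$ are then zero. Up to order, the others form the matrix $(a_i^e)$ with $0\le e<ml$. All its minors are nonzero, because a nonzero polynomial with $q$ terms has fewer than $q$ positive roots.

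Lemma 2 thus applies to the first two unit weight vectors with zero costates. Here $S_k^i=\nabla^2\phi_i(z_k)$. Choose these positive definite as in Lemma 2, with $S_l^1$ the identity, and realize the data by Lemma 1. The implicit function theorem, (9) and Lemma 3 finish the proof as in case (i). ∎

## 5 Consequences and Examples

### 5.1 Consequences for IOC Algorithms

**Corollary 1 (Termination).** *For almost every system in Theorem 1, and every starting time $t$ whose segment of length $L$ is admissible,*

$$\lceil(r+n-1)/m\rceil\le l_{\min}(t)\le L.$$

*Proof.* Combine (1) and Theorem 1. ∎

For $m=1$, the incremental algorithm with an exact rank test therefore spends at most $2n+r-2$ steps without raising the rank. In the construction for Theorem 3(i), the rank rises to $r+n-2$ and then pauses for that many consecutive steps.

Jin et al. (2021) remark that a missing feature should tend to produce full column rank. Theorem 1 makes this precise.

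**Corollary 2 (Missing features).** *Let $\phi$ satisfy Assumption 1. Let $\psi$ be an analytic running cost that is not a constant plus a combination of the features. If $d\ge2L+3$, then for almost every $P\in\mathcal P_d^n$, every segment of $f_0+P$ that is admissible for $\psi$ and has length at least $L+2$ satisfies $\operatorname{rank}H=r+n$.*

*Proof.* Apply Theorem 1 to the $r+1$ features $(\phi,\psi)$. The kernel of the enlarged recovery matrix is spanned by a vector with nonzero weight on $\psi$. A nonzero vector in $\ker H$ would give a kernel vector with zero weight on $\psi$, which is impossible. ∎

Since Theorem 1 covers every admissible segment, it also gives uniform stability on compact sets. Let $\sigma_1\le\sigma_2$ denote the two smallest singular values.

**Corollary 3 (Noise).** *Fix a system satisfying the conclusion of Theorem 1, and a compact set of admissible segments of length $L$. There are $C,\varepsilon_0>0$ with the following property. If $\hat H$ is computed from data within $\varepsilon\le\varepsilon_0$ of one of these segments, then $\sigma_2(\hat H)\ge1/C$ and $\sigma_1(\hat H)\le C\varepsilon$. A unit right singular vector for $\sigma_1(\hat H)$ lies within $C\varepsilon$ of $\ker H$.*

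*Proof.* By compactness, $\sigma_2(H)\ge c>0$ and $\|\hat H-H\|\le C_1\varepsilon$ uniformly. This gives both singular value bounds. The singular vector $\hat w$ satisfies $|H\hat w|\le2C_1\varepsilon$, so its distance to $\ker H$ is at most $2C_1\varepsilon/c$. ∎

### 5.2 Examples

The table gives the lengths for the dimensions used in the experiments of Jin et al. (2021). The last two columns concern generic perturbations of those problems.

| Problem | $(n,m,r)$ | Bound (1) | $L$ | $L^\circ$ |
|---|---|---|---|---|
| Linear-quadratic regulator | $(2,1,3)$ | 4 | 9 | 9 |
| Two-link arm | $(4,2,3)$ | 3 | 12 | 8 |

**Repeated points.** On a constant trajectory, solutions of (3) with constant costate are subject to only $n+m$ equations. Hence $\dim\mathcal K\ge r-m$ at every length. If $r\ge m+2$, such a trajectory never determines a unique solution up to scale.

**Critical points.** Suppose the features depend only on $u$ and have zero gradient at $u=0$, as the torque features of the arm do. For any dynamics, an unforced motion is then stationary for all weights.

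**Special dynamics.** Genericity cannot be omitted. A feature of the form $V(f(x,u))-V(x)$ is invisible on every segment; this is the potential shaping of Ng et al. (1999).

The required length can also be finite but unbounded. Take $m=n$, $f=x+u$, and the features

$$\phi_1=|x|^2+2|u|^2,\qquad \phi_2=\cos(\pi x^{(1)}),$$

where $x^{(1)}$ is the first state coordinate. For the weights $(1,0)$, the infinite-horizon value function is $2|x|^2$ and the optimal input is $-x/2$.

Start from $x_0=(2^{N-1},0,\dots,0)$ with $N\ge1$. All segments of this trajectory are admissible, and the weights determine the costates because each $B_k$ is the identity. For the weights $(0,1)$, equation (3) forces $\lambda_1=\dots=\lambda_l=0$. It is then solvable exactly when $\sin(\pi2^{N-1-k})=0$ for $1\le k<l$, that is, when $l\le N$. Thus $l_{\min}(0)=N+1$.

## 6 Conclusions

For fixed analytic features satisfying Assumption 1 and generic dynamics with $n\ge2$, one observation length works for all admissible segments. The smallest length valid for all such feature sets is $3n+2r-3$ with one input and $2n+2r-2$ with several. For generic features, the corresponding number of distinct points is $\lceil(3n+2r-3)/m\rceil$.

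These results do not certify an individual plant. The sharpness examples are local minimizers of fixed-end problems, so shorter lengths may suffice for narrower classes of trajectories. The exact length for an arbitrary given feature set with several inputs remains open.

## Appendix A: Proof of Lemma 1

Fix one of the points, $z$. For each other point, take an affine function that vanishes there but not at $z$. Let $q$ be the product of their $(s+1)$th powers.

All derivatives of $q$ of order at most $s$ vanish at the other points. Since $q(z)\ne0$, multiplying $q$ by a polynomial of degree at most $s$ can produce any expansion of order $s$ at $z$. The product has degree at most $(s+1)(N-1)+s$. Summing over the points proves the lemma. ∎

## Appendix B: Proof of Lemma 2

By (10), a nonzero left null vector $(\eta^1,\eta^2)$ of the Jacobian satisfies

$$G'\eta^1=G'\eta^2=0,\qquad \sum_kZ_k'\big(S_k^1Z_k\eta^1+S_k^2Z_k\eta^2\big)=0.$$

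Let $I$ be the union of the two supports. Each $\eta^i$ is a linear relation among the $m|I|$ rows of $G$ with times in $I$. The hypothesis on the rows forces $m|I|>r+n-2$. It also confines the pair to a linear space, independent of the $S_k^i$, of dimension at most

$$2(m|I|-r-n+2)\le m|I|+n\le\dim V_I.$$

The first inequality uses $m|I|\le3n+2r-4$.

Up to scale, the candidates therefore have fewer than $\dim V_I$ parameters. By (12), each imposes $\dim V_I$ independent linear conditions on the $S_k^i$. The matrices that admit a null vector with this $I$ form a semialgebraic set of lower dimension. There are finitely many $I$, so the lemma follows. ∎

## Appendix C: Proof of Lemma 3

Regard equation (3) at time $l$ as an equation for $(u_l,\lambda_{l+1})$. Since $S_l$ is the identity, its Jacobian in these unknowns is

$$\begin{bmatrix}0&A_l'\\ \mathrm{Id}&B_l'\end{bmatrix},$$

which is invertible. By the implicit function theorem, nearby data extend by one step.

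All $S_k$ remain positive definite. By (3), each $z_k$ is then a strict local minimizer of

$$z\longmapsto\phi_\omega(z)+\lambda_{k+1}'f(z)-\lambda_k'x.$$

Sum these functions along a trajectory, either over $k<l$ or over $k\le l$. As in (9), the sum differs from the cost by terms that depend only on the end states. Both optimality claims follow. ∎

## Appendix D: Proof of Lemma 4

For a pair $(g_1,g_2)$, define a linear map on $\mathcal G$ by $Tg=dg_1\wedge dg_2\wedge dg$. It takes values in a fixed finite-dimensional space and depends polynomially on the pair. Its rank is maximal outside a proper algebraic set, and this maximum is positive by hypothesis. Fix a pair of maximal rank, and let $Tg=0$.

On a small coordinate box whose first two coordinates are $g_1$ and $g_2$, we have $g=F(g_1,g_2)$ for an analytic $F$. Write $dg=F_1\,dg_1+F_2\,dg_2$.

Let $h\in\mathcal G$. The rank is constant along the pairs $(g_1+\varepsilon h,g_2)$ for small $\varepsilon$. So $g$ extends to a smooth curve in the corresponding kernels. Let $\dot g\in\mathcal G$ be its derivative at $\varepsilon=0$. Differentiating gives

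$$dh\wedge dg_2\wedge dg+dg_1\wedge dg_2\wedge d\dot g=0,$$

which on the box reads $F_1\,Th=T\dot g$.

Multiplication by $F_1$ therefore preserves the finite-dimensional space $T\mathcal G$, restricted to the box. By the Cayley–Hamilton theorem, some nonzero polynomial $p$ satisfies $p(F_1)\,Th=0$ for all $h$. Some $Th$ is a nonzero analytic form, so it is nonzero on a dense set. Hence $p(F_1)=0$ on the box, and $F_1$ is constant there.

By symmetry, $F_2$ is also constant. Then $g-F_1g_1-F_2g_2\in\mathcal G$ is constant on the box, and by analyticity it is constant everywhere. It is therefore zero. ∎
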